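# Generalized Monotone Nonsmooth Maps: Infinitesimal Criteria at the Zeros

Claude

*Autonomous unpublished manuscript*

The criteria of Crouzeix–Ferland and Luc–Schaible for generalized monotonicity combine a Jacobian inequality with a sign condition along lines through the zeros of the map. For continuous maps $F$ on open convex subsets of $R^n$, we replace the sign condition by a condition on the limiting behaviour of $F/\|F\|$ at each zero. Together with a weak form of the Jacobian inequality, this characterizes pseudomonotonicity. A two-sided version characterizes quasimonotonicity when the zero set has $\sigma$-finite $(n-1)$-dimensional measure, a restriction that is sharp in the scale of Hausdorff measures for $n\ge2$. For locally Lipschitz maps, the second Luc–Schaible condition can be dropped wherever the generalized Jacobian does not contain the zero matrix. If all zeros have finite order, only the leading Taylor term has to be examined at each of them.

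*Keywords:* Quasimonotone map, pseudomonotone map, generalized Jacobian, zero set, Hausdorff measure.

*2020 Mathematics Subject Classification:* 47H05, 49J52, 26B25, 28A75.

## 1. Introduction

Quasimonotone and pseudomonotone maps play the same role in variational inequalities and demand theory as quasiconvex and pseudoconvex functions do in optimization [11], [12]. Their definitions involve all pairs of points, so one would like tests that can be carried out at one point at a time.

For differentiable maps such tests were given by Karamardian, Schaible and Crouzeix [13] and sharpened by Crouzeix and Ferland [8]. Luc and Schaible [16, Propositions 3.3 and 4.3] extended the latter result to locally Lipschitz maps, obtaining sufficient conditions that are not necessary. Later work treats continuous maps by approximate Jacobians [9], Lipschitz gradients by second-order subdifferentials [14], and ordinary monotonicity by coderivatives [5].

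The criteria of [8] and [16] have two parts. First, the Jacobian must be positive semidefinite on the orthogonal complement of $F(x)$. Second, the defining inequality must be verified directly along certain lines through the zeros of $F$. For smooth maps, John [10] removed the second part when the Jacobian is nonsingular at the zeros; see [4], [7] for further refinements. To our knowledge, the general criteria that admit singular zeros all retain such a direct verification.

The purpose of this paper is to replace it by an infinitesimal condition. To each zero $z$ we attach a cone $\mathcal A(z)$, which depends only on the limiting behaviour of $F/\|F\|$ at $z$. We also use a weak form (T) of the Jacobian inequality, which is necessary for quasimonotonicity. Our main results, Propositions 3.4 and 4.1, state the following for a continuous map $F$.

* If the zero set has $\sigma$-finite $(n-1)$-dimensional measure, then $F$ is quasimonotone exactly when (T) holds and no cone $\mathcal A(z)$ contains two opposite vectors.
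* For an arbitrary zero set, $F$ is pseudomonotone exactly when (T) holds and all the cones $\mathcal A(z)$ are empty.

For larger zero sets the first statement fails, even for $C^\infty$ maps. Our characterization of quasimonotonicity then keeps a nonlocal condition.

Section 2 studies (T) and shows how a failure of generalized monotonicity is transmitted to a zero. Sections 3 and 4 treat quasimonotone and pseudomonotone maps, and each ends with a strengthening of the corresponding criterion of [16]. Section 5 concerns maps with zeros of finite order, in particular real analytic maps. We first fix the notation.

Let $S\subseteq R^n$ be nonempty, open and convex, and let $F:S\to R^n$ be continuous. The map $F$ is *quasimonotone* if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$ for $x,y\in S$. It is *pseudomonotone* if the same hypothesis implies $\langle F(y),y-x\rangle>0$. Put
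$$Z=F^{-1}(0),\qquad U=S\setminus Z,\qquad N=F/\|F\|\ \text{ on }U,\qquad N=0\ \text{ on }Z .$$
We write $B(x,r)$ for an open ball, $\mathcal H^{n-1}$ for Hausdorff measure, and $\pi_u$ for the orthogonal projection onto $u^\perp$.

The weak Jacobian inequality reads as follows.

**(T)** *For every symmetric positive definite matrix $Q$,*
$$\operatorname{div}\frac{QF}{\sqrt{\langle QF,F\rangle}}\ge0\quad\text{in the sense of distributions on }U .$$

For a unit vector $\nu$ let $H(z,\nu)=\{x\in S:\langle x-z,\nu\rangle>0\}$. A property holds *essentially on* $H(z,\nu)$ if the subset where it fails has Lebesgue density zero at $z$. We call $u$ an *adverse direction* at $z\in Z$ if there are a unit vector $\nu$ and $c>0$ such that
$$\langle\nu,u\rangle>0\qquad\text{and}\qquad\langle N(x),u\rangle\le-c\ \text{ essentially on }H(z,\nu).\tag{1.1}$$
The adverse directions form an open cone $\mathcal A(z)$, possibly empty. It is unaffected by a perturbation of $F$ of size $o(\|F(x)\|)$ as $x\to z$.

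If $F$ is locally Lipschitz, $\partial F$ denotes Clarke's generalized Jacobian [6]. It is upper semicontinuous, has compact convex values, and contains $DF(x)$ whenever this exists. For $x\in S$ and $z\in Z$ put
$$D_-F(x;u)=\min_{A\in\partial F(x)}\langle u,Au\rangle,\qquad d(z;u)=\liminf_{t\downarrow0}\frac{\langle F(z+tu),u\rangle}{t}.$$
The mean value theorem of [6] gives $d(z;u)\ge D_-F(z;u)$. We say that $F$ has an *error bound* at $z$ if $\operatorname{dist}(x,Z)\le\kappa\|F(x)\|$ near $z$ for some $\kappa$. A zero $z$ is *degenerate* if $\partial F(z)$ contains the zero matrix and $F$ has no error bound at $z$.

## 2. Maps off Their Zero Set

We begin with the meaning of (T). The passage between sign functions and divergence inequalities used below is borrowed from the kinetic formulation of conservation laws [15] and of unit vector fields [3]. It takes the place of the differential equation used in [8] and [16].

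**Proposition 2.1.** *The following conditions are equivalent:*

(i) *condition* (T) *holds;*

(ii) *$[x,y]\subset U$ and $\langle F(x),y-x\rangle>0$ imply $\langle F(y),y-x\rangle\ge0$;*

(iii) *for all $x,u$, the function $t\mapsto\operatorname{sgn}\langle F(x+tu),u\rangle$ is nondecreasing on every interval on which $x+tu\in U$.*

*If $F\in W^{1,1}_{\rm loc}(U)$, in particular if $F$ is locally Lipschitz, they are also equivalent to*

(iv) *for almost every $x\in U$, one has $\langle u,DF(x)u\rangle\ge0$ for all $u$ with $\langle F(x),u\rangle=0$.*

**Proof.** Write $\Phi_Q(p)=Qp/\sqrt{\langle Qp,p\rangle}$ for $p\ne0$, and $s_u=\operatorname{sgn}\langle F,u\rangle$.

Assume (i). Let $\|u\|=1$ and $Q=uu^T+\varepsilon^2I$. Then
$$\Phi_Q(F)=\frac{\langle F,u\rangle u+\varepsilon^2F}{\sqrt{\langle F,u\rangle^2+\varepsilon^2\|F\|^2}}$$
has norm at most $1+\varepsilon$ and tends pointwise on $U$ to $s_uu$ as $\varepsilon\downarrow0$. Hence the distributional derivative of $s_u$ along $u$ is nonnegative. Let $[x,y]\subset U$ with $y=x+tu$, $t>0$. All sufficiently fine mollifications of $s_u$ are nondecreasing from $x$ to $y$. If $\langle F(x),u\rangle>0>\langle F(y),u\rangle$, they would equal $1$ at $x$ and $-1$ at $y$. This proves (ii).

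Assume (ii), and let $[x,y]\subset U$ and $\langle F(x),y-x\rangle>0$. Both properties persist when $x$ is replaced by $x+\varepsilon F(y)$ with $\varepsilon>0$ small. Therefore $\langle F(y),y-x\rangle\ge\varepsilon\|F(y)\|^2>0$. Applying this to both orientations of a segment gives (iii).

Assume (iii), and let $0\le\eta\in C_c^\infty(U)$. For each $u\in R^n$ and small $t>0$,
$$\int s_u(x)\,[\eta(x+tu)-\eta(x)]\,dx=\int[s_u(x-tu)-s_u(x)]\,\eta(x)\,dx\le0 .$$
Thus $\int\langle s_uu,\nabla\eta\rangle\,dx\le0$. Now let $u$ be a centred Gaussian vector with covariance $Q$. For $p\neq0$, the vector $u-\langle p,u\rangle Qp/\langle Qp,p\rangle$ is centred and independent of $\langle p,u\rangle$. Consequently
$$\mathbb E\,[u\operatorname{sgn}\langle p,u\rangle]=\sqrt{2/\pi}\;\Phi_Q(p).$$
Taking expectations in the preceding inequality yields (i).

Finally, let $F\in W^{1,1}_{\rm loc}(U)$. Locally on $U$, the values of $F$ lie in a compact set not containing $0$. The chain rule therefore gives, with $p=F(x)$,
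$$\operatorname{div}\Phi_Q(F)(x)=\frac{\operatorname{tr}(M\,DF(x))}{\sqrt{\langle Qp,p\rangle}},\qquad M=Q-\frac{(Qp)(Qp)^T}{\langle Qp,p\rangle}.$$
The matrix $M$ is positive semidefinite and $Mp=0$. So $M$ is a sum of matrices $ww^T$ with $w\perp p$, and (iv) implies (i). Conversely, (i) implies that at almost every $x$ the trace is nonnegative for a countable dense set of matrices $Q$, hence for all $Q$. For $u\perp p$ and $Q=uu^T+\varepsilon^2I$ we have $M=uu^T+\varepsilon^2(I-pp^T/\|p\|^2)$. Letting $\varepsilon\downarrow0$ gives (iv). □

In particular, every quasimonotone map satisfies (T). Under (T), a violation of generalized monotonicity must involve a zero. The next lemma finds a zero at which the violation occurs at a definite angle.

**Lemma 2.2.** *Suppose that* (T) *holds and $F$ is not pseudomonotone. Then there are $z\in Z$, $u\in R^n$ and a ball $B(m,r)\subset U$ such that $\|m-z\|=r$, $\langle m-z,u\rangle>0$ and*
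$$\langle N(x),u\rangle\le-r+\|x-z\|\quad\text{for all }x\in B(m,r).\tag{2.1}$$
*In particular, $u\in\mathcal A(z)$ and $\langle F(z+tu),u\rangle<0$ for all small $t>0$. If $F$ is not quasimonotone, one can also arrange that $\langle F(z+\bar tu),u\rangle>0$ for some $\bar t<0$.*

**Proof.** There are $a,y\in S$ with
$$\langle F(y),a-y\rangle>0\ge\langle F(a),a-y\rangle .\tag{2.2}$$
By Proposition 2.1, the segment $[y,a]$ contains a zero $z_0$. Put $e=(a-y)/\|a-y\|$ and choose $\delta>0$ with $\overline B(y,2\delta)\subset U$. Let $r\in(0,\delta)$ be so small that the closed $r$-neighbourhood of $[y,z_0]$ lies in $S$ and
$$\langle F(y'),e+w\rangle>0\quad\text{whenever }\|y'-y\|\le r,\ \|w\|\le2r/\delta.\tag{2.3}$$

Let $s$ be the least number in $[0,\|z_0-y\|]$ for which $\overline B(y+se,r)$ meets $Z$. Then $s>\delta$. Put $m=y+se$, choose $z\in Z\cap\overline B(m,r)$, and set $u=y-z$. By minimality of $s$, the open convex set $K=[y,m]+B(0,r)$ lies in $U$. Since $z\notin K$, we have $\|z-m\|=r$ and $\langle z-m,e\rangle\ge0$. Hence
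$$\langle m-z,u\rangle=r^2+s\langle z-m,e\rangle>0 .$$

Let $x\in B(m,r)$ and $y'\in B(y,r)$. Then $x-y'=s(e+w)$ with $\|w\|\le2r/\delta$, so $\langle F(y'),x-y'\rangle>0$ by (2.3). As $[y',x]\subset K$, Proposition 2.1 gives $\langle N(x),x-y'\rangle>0$. Letting $y'\to y+rN(x)$, we obtain $\langle N(x),x-y\rangle\ge r$, and (2.1) follows.

Put $\nu=(m-z)/r$. The set $H(z,\nu)\setminus B(m,r)$ has density zero at $z$, so (1.1) holds with $c=r/2$. Moreover $z+tu\in B(m,r)$ for small $t>0$, which gives the assertion about the sign.

If $F$ is not quasimonotone, we may take both inequalities in (2.2) strict, so that $z_0\ne a$. Let $r\downarrow0$ along a sequence for which the points $z$ converge to some $z^*\in[y,z_0]$. Since $F(z^*)=0$, this point lies strictly between $y$ and $a$. Thus $a=z^*+\bar t(y-z^*)$ with $\bar t<0$, and $\langle F(a),y-z^*\rangle>0$. By continuity, $\langle F(z+\bar tu),u\rangle>0$ far enough along the sequence. □

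**Lemma 2.3.** *In the situation of Lemma 2.2, suppose that $F$ is locally Lipschitz and $d(z;v)\ge0$ for all $v$. Then $z$ is degenerate.*

**Proof.** Let $V=\{v\in B(u,r/4):\langle m-z,v\rangle>0\}$. For $v\in V$ and small $t>0$, (2.1) gives
$$\langle F(z+tv),v\rangle\le-\tfrac r2\|F(z+tv)\|.$$
Since $d(z;v)\ge0$, the maps $F_t(v)=F(z+tv)/t$ tend to $0$ pointwise on $V$. On the other hand,
$$\operatorname{dist}(z+tu,Z)\ge r-\|z+tu-m\|=t\langle m-z,u\rangle/r+o(t).$$
Hence there is no error bound at $z$.

Take $0\le\eta\in C_c^\infty(V)$ with integral $1$. The maps $F_t$ are uniformly bounded on $V$, so
$$A_t:=\int\eta(v)\,DF(z+tv)\,dv=-\int F_t(v)\nabla\eta(v)^T\,dv\longrightarrow0 .$$
Upper semicontinuity of $\partial F$ and convexity of $\partial F(z)$ give $\operatorname{dist}(A_t,\partial F(z))\to0$. Therefore $0\in\partial F(z)$. □

## 3. Quasimonotone Maps

Our first characterization holds for every zero set, but its second condition is not local.

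**Proposition 3.1.** *The map $F$ is quasimonotone if and only if it satisfies* (T) *and*
$$\langle F(z+tu),u\rangle\le0\quad\text{whenever }z\in Z,\ u\in\mathcal A(z),\ t<0,\ z+tu\in S .$$

**Proof.** Let $F$ be quasimonotone. Then (T) holds. If $u\in\mathcal A(z)$, there are points $x_i\to z$ with $\langle F(x_i),u\rangle<0$. For $t<0$ with $z+tu\in S$, quasimonotonicity gives $\langle F(x_i+tu),u\rangle\le0$ for large $i$, and we pass to the limit. The converse follows from Lemma 2.2. □

To reach an infinitesimal condition we need two lemmas. By a *hypersurface* we mean an embedded $C^1$ submanifold $\Gamma\subset S$ of dimension $n-1$, equipped with a continuous unit normal $\nu$. On $\Gamma$, "almost every" refers to $\mathcal H^{n-1}$.

**Lemma 3.2.** *Let $\varphi$ be continuous on $[a,b]$, with $\varphi(a)>0>\varphi(b)$, and suppose that its zero set has empty interior. Let $C\subset[a,b]$ be a countable compact set such that $\operatorname{sgn}\varphi$ is nondecreasing on each interval disjoint from $C$. Then there is $t_0\in C$ such that $t\varphi(t_0+t)\le0$ for all $t$ near $0$.*

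**Proof.** Call an interval *good* if it contains no pair $s<t$ with $\varphi(s)>0>\varphi(t)$. The points of $[a,b]$ having no good neighbourhood form a compact set $K\subseteq C$. Given such a pair $s<t$, the point $\sup\{\tau\in[s,t]:\varphi(\tau)>0\}$ belongs to $K$, because $\varphi$ vanishes on no interval. Hence $K\neq\emptyset$, and every interval disjoint from $K$ is good.

Being countable and compact, $K$ has an isolated point $t_0$, and $a<t_0<b$. For small $\delta$, the intervals $(t_0-\delta,t_0)$ and $(t_0,t_0+\delta)$ are good. On a good interval, $\varphi$ cannot take both signs arbitrarily close to an endpoint. After decreasing $\delta$, we therefore have either $\varphi\ge0$ or $\varphi\le0$ on each of the two intervals. Since $t_0\in K$, we must have $\varphi\ge0$ on the left one and $\varphi\le0$ on the right one. □

**Lemma 3.3.** *Let $n\ge2$, let $u$ be a unit vector, and let $E$ be a Borel subset of a hypersurface $\Gamma$ with $\langle\nu,u\rangle>0$ on $E$. Then for almost every $z\in E$ and every $\delta>0$,*
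$$x\in E\pm(0,\delta)u\quad\text{essentially on }H(z,\pm\nu(z)).$$

**Proof.** By a countable covering we may assume that $\Gamma$ is a $C^1$ graph over an open subset of $u^\perp$. For almost every $z\in E$, the point $\pi_uz$ is a Lebesgue density point of $\pi_uE$. Outside a set of density zero at such a $z$, we can write $x=z'+tu$ with $z'\in E$, where $t\to0$ as $x\to z$. The signs of $t$ and $\langle x-z,\nu(z)\rangle$ agree except between $\Gamma$ and its tangent hyperplane at $z$. That region also has density zero at $z$. □

We shall use the following facts for $n\ge2$.

**(G1)** If $Z$ has $\sigma$-finite $\mathcal H^{n-1}$ measure, there are countably many hypersurfaces $\Gamma_j$ such that, for almost every unit vector $u$, almost every line parallel to $u$ misses $Z\setminus\bigcup_j\Gamma_j$. This combines the decomposition into rectifiable and purely unrectifiable parts with the Besicovitch–Federer projection theorem [17, Theorems 15.6, 15.21 and 18.1].

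**(G2)** For every hypersurface $\Gamma$ and every unit vector $u$, almost every line parallel to $u$ meets $\Gamma$ only transversally, hence in a countable set. This is Sard's theorem for $\pi_u|_\Gamma$.

**(G3)** A set of finite $\mathcal H^{n-1}$ measure meets almost every line of a given direction in a finite set [17, Theorem 7.7].

The size assumption in the next result is that of Besicovitch's removability theorem for continuous holomorphic functions [2]. The idea of recovering jumps of a vector field from its restrictions $\langle F(x+tu),u\rangle$ is familiar from functions of bounded deformation [1]. Here no bound on the derivatives of $N$ is assumed.

**Proposition 3.4.** *Suppose that $Z$ has $\sigma$-finite $\mathcal H^{n-1}$ measure. Then the following conditions are equivalent:*

(i) *$F$ is quasimonotone;*

(ii) (T) *holds and $\mathcal A(z)\cap(-\mathcal A(z))=\emptyset$ for every $z\in Z$;*

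(iii) (T) *holds and $\mathcal A(z)\cap(-\mathcal A(z))=\emptyset$ for $\mathcal H^{n-1}$-almost every $z\in Z$.*

**Proof.** Assume (i). Then (T) holds. Suppose that $u$ and $-u$ are both adverse at $z$, and let $\rho>0$ be small. By (1.1), each of the inequalities
$$\langle F(z+th-tu),u\rangle>0,\qquad\langle F(z+th+tu),u\rangle<0$$
holds for a proportion of the points $h\in B(0,\rho)$ that tends to $1$ as $t\downarrow0$. Some $h$ and $t$ satisfy both, contrary to (i). Thus (i) implies (ii), which implies (iii).

Now suppose that (T) holds and $F$ is not quasimonotone. We show that (iii) fails. Note that $Z$ has Lebesgue measure zero. If $n=1$, then $Z$ is countable, and Lemma 3.2 gives a zero at which $1$ and $-1$ are adverse. Since $\mathcal H^0$ is counting measure, this settles the case $n=1$.

Let $n\ge2$, and let $\mu$ be surface measure on the unit sphere. For $k=1,2,\dots$, let $G_k$ be the Borel set of pairs $(z,u)$ with $z\in Z$, $\overline B(z,1/k)\subset S$, $\|u\|=1$ and
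$$t\langle F(z+tu),u\rangle\le0\quad\text{for }|t|\le1/k .\tag{3.1}$$
We first show that these sets are large, and then combine $n$ directions to obtain a definite angle.

Since $F$ is continuous and not quasimonotone, there is a nonempty open set $\Omega$ of unit vectors with the following property. For each $u\in\Omega$, every line in some nonempty open set of lines parallel to $u$ contains points $a$ and $a+su$ of $S$, $s>0$, with
$$\langle F(a),u\rangle>0>\langle F(a+su),u\rangle.\tag{3.2}$$

For each $x\in U$, the unit vectors orthogonal to $F(x)$ form a $\mu$-null set. By Fubini's theorem, $\{x\in S:\langle F(x),u\rangle=0\}$ is Lebesgue null for almost every $u$. Together with (G1) and (G2), this shows that for almost every $u$, almost every line $\ell$ parallel to $u$ has these properties:

* $\langle F,u\rangle\neq0$ almost everywhere on $\ell\cap S$;
* $\ell\cap Z$ is countable, and each of its points is a transversal intersection of $\ell$ with some $\Gamma_j$.

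If such a line satisfies (3.2), then Proposition 2.1 allows us to apply Lemma 3.2 to $\varphi(t)=\langle F(a+tu),u\rangle$, with $C=\{t\in[0,s]:a+tu\in Z\}$. So the line contains a point $z$ with $(z,u)\in\bigcup_kG_k$.

Projections do not increase $\mathcal H^{n-1}$. Hence for almost every $u\in\Omega$, the points $z$ so obtained do not form an $\mathcal H^{n-1}$-null set. By countable subadditivity and Fubini's theorem, there are an index $k$, a hypersurface $\Gamma=\Gamma_j$ and a choice of sign for its normal $\nu$ such that
$$W=\{(z,u)\in G_k:z\in\Gamma,\ \langle\nu(z),u\rangle>0\}$$
has positive measure for $\mathcal H^{n-1}|_\Gamma\times\mu$. Denote its sections by $W^u\subseteq\Gamma$ and $W_z$. Then
$$\int\mathcal H^{n-1}(W^{u_1}\cap\dots\cap W^{u_n})\,d\mu(u_1)\cdots d\mu(u_n)=\int_\Gamma\mu(W_z)^n\,d\mathcal H^{n-1}(z)>0 .$$
Almost every $n$-tuple of unit vectors is a basis. So there is a basis $u_1,\dots,u_n$ for which $E=\bigcap_iW^{u_i}\subseteq Z\cap\Gamma$ has positive measure.

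Apply Lemma 3.3 to $E$ and each $u_i$, with $\delta=1/k$. By (3.1), for almost every $z\in E$,
$$\pm\langle N(x),u_i\rangle\le0\quad(i=1,\dots,n)\quad\text{essentially on }H(z,\pm\nu(z)).$$
Put
$$u=\sum_iu_i,\qquad c=\min_{\|p\|=1}\sum_i|\langle p,u_i\rangle|>0 .$$
Since $\|N\|=1$ almost everywhere, $\langle N(x),\pm u\rangle\le-c$ essentially on $H(z,\pm\nu(z))$. Also $\langle\nu(z),u\rangle>0$. Thus $u$ and $-u$ are adverse at almost every point of $E$, and (iii) fails. □

The assumption on $Z$ cannot be replaced by the vanishing of any Hausdorff measure whose gauge is $o(r^{n-1})$.

**Example 3.5.** Let $n\ge2$ and $S=(-1,1)^n$, and let $h$ be a Hausdorff gauge function with $h(r)=o(r^{n-1})$. Choose a Cantor set $C\subset(-1,1)$ that is covered, for each $k$, by $2^k$ intervals of length $r_k$, where $r_k\to0$ so fast that $2^kr_k^{1-n}h(\sqrt n\,r_k)\to0$. Covering by cubes shows that $Z=C\times(-1,1)^{n-1}$ has $\mathcal H^h(Z)=0$.

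Let $\gamma$ be continuous, locally constant off $C$, equal to $1$ to the left of $C$ and equal to $-1$ to the right of $C$. Let $\psi\ge0$ be a $C^\infty$ function with zero set $C$. Since $C$ is perfect, all derivatives of $\psi$ vanish on $C$, and induction gives $(\psi\gamma)^{(k)}=\psi^{(k)}\gamma$. Therefore
$$F(x)=\psi(x_1)\,(\gamma(x_1)e_1+e_2)$$
is a $C^\infty$ map with zero set $Z$. The expression
$$\langle u,DF(x)u\rangle=\psi'(x_1)\,u_1\,(\gamma(x_1)u_1+u_2)$$
vanishes whenever $\langle F(x),u\rangle=0$, so (T) holds. Every $u\in\mathcal A(z)$ satisfies $\gamma(z_1)u_1+u_2<0$, so no two adverse directions are opposite. Nevertheless $F$ is not quasimonotone, since $\langle F(te_1),e_1\rangle$ passes from positive to negative values.

Near any zero $z$, this map differs by $o(\|F(x)\|)$ from the quasimonotone map $\psi(x_1)(\gamma(z_1)e_1+e_2)$. Hence no necessary condition at individual zeros that is insensitive to such perturbations can detect the failure.

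When the measure of $Z$ is locally finite, the condition at the zeros becomes a relation between three vectors. The first assertion below is analogous to the existence of strong traces for conservation laws [19].

**Corollary 3.6.** *Let $n\ge2$. Suppose that* (T) *holds and that $Z$ has locally finite $\mathcal H^{n-1}$ measure in $S$. Then at almost every point $z$ of any hypersurface $\Gamma$ there are unit vectors $N^\pm(z)$ such that, for every $\varepsilon>0$,*
$$\|N(x)-N^\pm(z)\|<\varepsilon\quad\text{essentially on }H(z,\pm\nu(z)).$$
*Moreover, $F$ is quasimonotone if and only if, for every hypersurface $\Gamma$,*
$$0\in\operatorname{conv}\{\nu(z),\,N^-(z),\,-N^+(z)\}\quad\text{for almost every }z\in Z\cap\Gamma.\tag{3.3}$$

**Proof.** Fix a unit vector $u$. On the part of $\Gamma$ where $\langle\nu,u\rangle>0$, the projection $\pi_u$ is locally bi-Lipschitz. By (G3) and Proposition 2.1, for almost every $z$ in this part there is $k$ such that $\operatorname{sgn}\langle F(z+tu),u\rangle$ is constant on $(0,1/k)$ and on $(-1/k,0)$. Sort these points into countably many Borel sets according to $k$ and the two constants, and apply Lemma 3.3 to each set. Do this for every $u$ in a countable dense subset of the sphere.

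For almost every $z\in\Gamma$ we obtain a sequence $(u_i)$, dense in the hemisphere $\langle\nu(z),u\rangle>0$, and constants $s_i$ such that $\operatorname{sgn}\langle N,u_i\rangle=s_i$ essentially on $H(z,\nu(z))$. Let $K_j$ be the closure of the set of unit vectors $p$ with $\operatorname{sgn}\langle p,u_i\rangle=s_i$ for all $i\le j$. Then $N\in K_j$ essentially on $H(z,\nu(z))$. For distinct unit vectors $p,q$ there is $i$ with $\langle p,u_i\rangle\langle q,u_i\rangle<0$. Hence the nonempty compact sets $K_j$ decrease to a single point, which is $N^+(z)$. The same argument gives $N^-(z)$.

Let $z\in Z$ be such a point. The set $\mathcal A(z)\cap(-\mathcal A(z))$ is open and symmetric, so if it is nonempty it contains some $u$ with $\langle\nu(z),u\rangle>0$. Two open half-spaces through the origin that contain a common vector intersect in a cone of positive density. Applying (1.1) to $u$ and $-u$ therefore gives
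$$\langle\nu(z),u\rangle>0,\qquad\langle N^-(z),u\rangle>0,\qquad\langle-N^+(z),u\rangle>0 .$$
Conversely, for any solution $u$ of this system, both $u$ and $-u$ are adverse. By separation, the system is unsolvable exactly when the inclusion in (3.3) holds.

If $F$ is quasimonotone, Proposition 3.4 now gives (3.3). If it is not, (3.3) fails almost everywhere on the set $E$ constructed in the proof of that proposition. □

We close this section with a sufficient condition for Lipschitz maps with an arbitrary zero set.

**Proposition 3.7.** *A locally Lipschitz map $F$ is quasimonotone if it satisfies the following conditions:*

(i) *for almost every $x\in U$, $\langle F(x),u\rangle=0$ implies $\langle u,DF(x)u\rangle\ge0$;*

(ii) *$d(z;u)\ge0$ for all $z\in Z$ and $u\in R^n$;*

(iii) *if $z$ is a degenerate zero and $\langle F(z+\bar tu),u\rangle>0$ for some $\bar t<0$, then there are arbitrarily small $t>0$ with $\langle F(z+tu),u\rangle\ge0$.*

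**Proof.** By Proposition 2.1, (T) holds. If $F$ is not quasimonotone, take $z$, $u$ and $\bar t$ from Lemma 2.2. By (ii) and Lemma 2.3, $z$ is degenerate. But $\langle F(z+tu),u\rangle<0$ for all small $t>0$, contrary to (iii). □

This contains [16, Proposition 3.3]. The first hypothesis there is
$$\langle F(x),u\rangle=0\ \Longrightarrow\ D_-F(x;u)\ge0\qquad(x\in S,\ u\in R^n),\tag{3.4}$$
which implies (i) and (ii). The second hypothesis requires the implication in (iii), for all small $t>0$, whenever $F(z)=0$ and $D_-F(z;u)=0$. Under (3.4), the last equality holds for every $u$ at a degenerate zero, so (iii) follows. In particular, the second hypothesis of [16] is superfluous at every nondegenerate zero.

## 4. Pseudomonotone Maps

For pseudomonotonicity the infinitesimal criterion needs no restriction on the zero set.

**Proposition 4.1.** *The map $F$ is pseudomonotone if and only if it satisfies* (T) *and $\mathcal A(z)=\emptyset$ for every $z\in Z$.*

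**Proof.** Let $F$ be pseudomonotone. Then (T) holds, and the definition gives
$$\langle F(x),x-z\rangle\ge0\quad\text{for all }x\in S,\ z\in Z.\tag{4.1}$$
Suppose that $u$ satisfies (1.1). Every open cone around $u$ has positive density, so there are $t_i\downarrow0$ and $v_i\to u$ with $\langle N(z+t_iv_i),u\rangle\le-c$. Then $\langle N(z+t_iv_i),v_i\rangle<0$ for large $i$, contrary to (4.1). The converse follows from Lemma 2.2. □

For Lipschitz maps we obtain a necessary and sufficient form of [16, Proposition 4.3].

**Proposition 4.2.** *A locally Lipschitz map $F$ is pseudomonotone if and only if it satisfies the following conditions:*

(i) *for almost every $x\in U$, $\langle F(x),u\rangle=0$ implies $\langle u,DF(x)u\rangle\ge0$;*

(ii) *$d(z;u)\ge0$ for all $z\in Z$ and $u\in R^n$;*

(iii) *for every degenerate zero $z$ and every $u$, there are arbitrarily small $t>0$ with $\langle F(z+tu),u\rangle\ge0$.*

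**Proof.** Necessity follows from Proposition 2.1 and (4.1). Conversely, assume (i) and (ii), and suppose that $F$ is not pseudomonotone. Lemma 2.2 gives $z$ and $u$ with $\langle F(z+tu),u\rangle<0$ for all small $t>0$. By Lemma 2.3, $z$ is degenerate, so (iii) fails. □

The hypotheses of [16, Proposition 4.3] imply these conditions, by the argument following Proposition 3.7. The converse is false. Consider
$$F(x)=(2+x_1/\|x\|)(-x_2,x_1),\qquad F(0)=0,$$
on $R^2$. This Lipschitz map is the product of a positive function and a monotone map, so it is pseudomonotone. However, $\langle e_1,DF(0,s)e_1\rangle=-1$ for $s>0$, so (3.4) fails at the origin.

**Corollary 4.3.** *Let $F$ be locally Lipschitz. Suppose that at each zero $z$, either $0\notin\partial F(z)$ or $F$ has an error bound. Then $F$ is pseudomonotone if and only if conditions* (i) *and* (ii) *of Proposition 4.2 hold.*

The corollary covers all piecewise affine maps with finitely many pieces, since they have an error bound at every zero [18]. It also covers all $C^1$ maps whose Jacobian is nonzero at each zero, whereas [10] assumes it to be nonsingular there.

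## 5. Maps with Zeros of Finite Order

We say that a zero $z$ has *order* $k\geq1$ if
$$F(z+h)=P_z(h)+o(\|h\|^k),$$
where $P_z\not\equiv0$ is a homogeneous polynomial map of degree $k$. Every zero of a real analytic map $F\not\equiv0$ has finite order. The results below require no further smoothness of the continuous map $F$.

**Lemma 5.1.** *Suppose that all zeros have finite order. Then $Z$ has $\sigma$-finite $\mathcal H^{n-1}$ measure. If $u\in\mathcal A(z)$, then $\langle P_z(v),v\rangle<0$ for all $v$ near $u$ with $P_z(v)\ne0$.*

**Proof.** Given $z\in Z$, choose $e$ in a fixed countable dense subset of the unit sphere with $P_z(e)\ne0$. Then also $P_z(-e)\ne0$. So near $z$, a double cone with vertex $z$ and axis $e$ contains no other zero. Hence there is an integer $m$ such that
$$\|x-z\|\le m\|\pi_e(x-z)\|\quad\text{for all }x\in Z\cap B(z,1/m).$$
On a set of diameter less than $1/m$ consisting of zeros with the same $e$ and $m$, the projection $\pi_e$ has a Lipschitz inverse. Such a set has finite $\mathcal H^{n-1}$ measure, and countably many of them cover $Z$.

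Now let $u$ satisfy (1.1), and let $\langle\nu,v\rangle>0$, $\|v-u\|<c$ and $P_z(v)\ne0$. There are $t_i\downarrow0$ and $v_i\to v$ with $\langle N(z+t_iv_i),u\rangle\le-c$. Since $N(z+t_iv_i)\to P_z(v)/\|P_z(v)\|$, we get
$$\langle P_z(v),v\rangle\le(-c+\|v-u\|)\,\|P_z(v)\|<0.\qquad\square$$

**Proposition 5.2.** *Suppose that all zeros have finite order. Then $F$ is quasimonotone if and only if it satisfies* (T) *and, at every zero $z$ of odd order,*
$$\langle P_z(u),u\rangle\ge0\quad\text{for all }u\in R^n.\tag{5.1}$$

**Proof.** If $z$ has odd order and $\langle P_z(u),u\rangle<0$, then $\langle F(z-tu),u\rangle>0>\langle F(z+tu),u\rangle$ for small $t>0$. Together with Proposition 2.1, this proves necessity.

Conversely, suppose that (T) holds and $F$ is not quasimonotone. By Lemma 5.1 and Proposition 3.4, some zero $z$ has adverse directions $u$ and $-u$. Let $k$ be its order, and choose $v$ near $u$ with $P_z(v)\ne0$. By Lemma 5.1, both $\langle P_z(v),v\rangle$ and
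$$\langle P_z(-v),-v\rangle=(-1)^{k+1}\langle P_z(v),v\rangle$$
are negative. Thus $k$ is odd and (5.1) fails. □

The inequality (5.1) need not be strict: higher-order terms do not have to be examined in the directions where it is an equality. In particular, a polynomial map of degree at most two is quasimonotone exactly when $\langle F(x),u\rangle=0$ implies $\langle u,DF(x)u\rangle\ge0$ throughout $S$. The map $F(x)=-x^3$ on $R$ shows that this is false in degree three.

**Proposition 5.3.** *Suppose that all zeros have finite order. Then $F$ is pseudomonotone if and only if it is quasimonotone and every zero has odd order.*

**Proof.** Let $F$ be pseudomonotone, hence quasimonotone, and suppose that a zero $z$ has even order $k$. The map $P=P_z$ is quasimonotone on $R^n$, being the pointwise limit of the maps $t^{-k}F(z+t\,\cdot)$ as $t\downarrow0$. By (4.1), the odd polynomial $\langle P(u),u\rangle$ is nonnegative, so it vanishes identically.

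Let $\langle P(x),y\rangle>0$. Then $\langle P(\pm x),y\mp x\rangle=\langle P(x),y\rangle>0$, and quasimonotonicity of $P$ gives
$$\mp\langle P(y),x\rangle=\langle P(y),y\mp x\rangle\ge0 .$$
Thus the polynomial $\langle P(y),x\rangle$ vanishes on a nonempty open set of pairs $(x,y)$. This forces $P\equiv0$, a contradiction.

Conversely, let $F$ be quasimonotone with all zeros of odd order. By Proposition 5.2, (T) holds and (5.1) is satisfied at every zero. By Lemma 5.1 all the cones $\mathcal A(z)$ are empty, and Proposition 4.1 shows that $F$ is pseudomonotone. □
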